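# THE SHARP SEQUENTIAL BUDGET FOR BERNOULLI PARETO SET SELECTION AMONG MANY RANDOM DESIGNS WITH A THIN FRONT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies selection of the Pareto set among $h\to\infty$ designs with a fixed number of Bernoulli performance measures, each simulated separately. Mean vectors are drawn independently from a population that is bounded away from 0 and 1 and has a thin, regular Pareto front. Probabilities are averaged over this draw. There are two main results. (i) A linear program gives a sharp budget threshold. Below it, every sequential procedure fails with probability tending to one. Above it, a single procedure that does not know the population succeeds with probability tending to one. (ii) Suppose the means of different measures are independent, with power-law lower tails of exponent above two. Then the threshold is an explicit multiple of $h\log\log h$. For larger budgets of this order, we find the exact optimal decay rate of the probability of false selection (PFS) and the allocation that every optimal procedure must use. Static allocation with selection by sample means needs at least order $h\log h$, even when computed from the true means.

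## 1 INTRODUCTION

Multi-objective ranking and selection (MORS) uses simulation to identify the non-dominated members of a finite set of designs. In applications such as compound screening, the outputs are binary, each criterion needs its own experiment, and the candidates are numerous. One wants to know how large the budget must be and how to divide it among designs and criteria.

Most answers concern static allocations. Multi-objective optimal computing budget allocation (MOCBA) maximizes a bound on the probability of correct selection (PCS) (Lee et al. 2010), or a bound on the large deviations rate in the sense of Glynn and Juneja (2004) (Li et al. 2017). The SCORE allocations approximate the static optimum when dominated designs are numerous (Feldman and Hunter 2018; Applegate et al. 2020).

Our starting point is Zhao et al. (2022), who treat Bernoulli outputs and give each design–measure pair its own budget. They bound the static rate, maximize its lower bound, and propose the sequential heuristic MOCBA-B, whose convergence rate they leave open. In one experiment the heuristic beats their allocation computed from the true means. This raises the question of what the optimum over all sequential procedures is.

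For a fixed number of designs, static theory does not answer this question. Even with one objective, no procedure attains the static rate on all instances (Degenne 2023; Goldberger 2026), and tracking the static ratios can destroy exponential convergence (Li and Wan 2026). For Pareto sets, sharp constants are known in the fixed-confidence limit with the instance held fixed (Crépon et al. 2024). Xue et al. (2026) compare these constants under joint and separate evaluation. The finite-sample guarantees of Auer et al. (2016) and Kone et al. (2024) require at least order $h\log h$ replications.

For many designs and one objective, a linear budget can keep PCS away from zero (Hong et al. 2022; Li et al. 2025). Selecting $m$ designs costs a further factor $\log m$ in the worst case (Kalyanakrishnan et al. 2012). The closest sharp result that we know is due to Malloy and Nowak (2014). They show that sequentially locating $m$ sparse items of one type among items of a second type takes about $\log m$ divided by a Kullback–Leibler (KL) divergence samples per item. In MORS there is a continuum of unknown types, the targets are defined by comparison with each other, and one must choose which measure to observe.

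We solve this problem for random designs with a thin, regular front and means bounded away from 0 and 1 (Assumptions 1–3). The contributions are as follows.

(i) Theorem 1 gives the sharp budget threshold for the averaged PCS. One procedure attains it for all these populations.

(ii) Theorem 2 is explicit for independent means with power-law lower tails of exponent above two (Assumption 4). Let $\kappa_j$ be the KL divergence from a random design's mean on measure $j$ to the best possible mean on that measure. Put $H=E\sum_j1/\kappa_j$ and $M=E\max_j1/\kappa_j$. With budget $N\sim t\,h\log\log h$, every procedure has $PCS\to0$ if $t<H-M$. If $t>H-M$, the smallest attainable PFS is
$$(\log h)^{-\rho(t)+o(1)},\qquad \rho(t)=\min\Big\{\frac{t-H+M}{M},\ \frac tH\Big\}.$$

The optimal allocation in (ii) departs from the usual rule, which asks for equal evidence on every measure of a dominated design. As $t$ decreases to $H-M$, the measure with the smallest $\kappa_j$, where evidence is most expensive, must receive a vanishing share of the design's replications.

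Section 2 states the problem. Section 3 derives the allocation and the lower bounds. Section 4 presents and analyzes the procedure. Section 5 proves the two theorems, and Section 6 concludes.

## 2 PROBLEM STATEMENT

There are designs $S=\{1,\dots,h\}$ and measures $\mathcal V=\{1,\dots,v\}$, where $v\ge2$ is fixed. Smaller means are better. A design dominates another if it is no worse on every measure and better on at least one. We use the following notation.

- $q_i=(q_{i1},\dots,q_{iv})$ is the mean vector of design $i$, and $S_p$ is the Pareto set.
- $N$ is the budget, and $N_i=(N_{i1},\dots,N_{iv})$ counts the replications given to design $i$.
- $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Pinsker's inequality gives $d(x,y)\ge2(x-y)^2$. We set $0\cdot\infty=0$.
- $\|\cdot\|$ is the maximum norm, $O_r(y)$ is its open ball of radius $r$, and $|n|=\sum_jn_j$.
- $C$ is a constant independent of $h$ that may change from line to line.

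A procedure repeatedly chooses a pair $(i,j)$, using past outputs and possibly randomization, and receives an independent Bernoulli($q_{ij}$) output. After at most $N$ replications it returns $\hat S_p$. Both $PFS=Pr(\hat S_p\ne S_p)$ and $PCS=1-PFS$ are averaged over the means.

**Assumption 1** The vectors $q_i$ are i.i.d. from a law $\mu$ with a density on $Q=[c,1-c]^v$, where $c>0$.

**Definition 1** (Margin): For a set $A$ of mean vectors, or of designs, let
$$\Delta_A(x)=\sup_{y\in A}\min_j(x_j-y_j).$$
This function is 1-Lipschitz. We write $\Delta_*$ when $A$ is the support of $\mu$. A finite set $A$ is *$s$-separated* if two conditions hold. Every dominated member $k$ has $\Delta_A(q_k)>s$, and any distinct Pareto members $i,l$ have $\max_j(q_{lj}-q_{ij})>s$.

**Assumption 2** (Thin front) There are $\beta\in(2,3]$ and $\gamma>0$ such that, for all $m$ and $A=\{1,\dots,m\}$,
$$Pr(\Delta_A(q_1)\le\varepsilon)\le C\varepsilon^\beta\qquad\text{for all }\varepsilon\ge m^{-\gamma}.$$
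Moreover, $\pi_m:=Pr(A\text{ is not }m^{-\gamma}\text{-separated})\to0$.

In particular, a given one of $m$ designs is Pareto with probability at most $Cm^{-\gamma\beta}$. Let $F(x)=\mu\{y:y_j\le x_j\ \forall j\}$.

**Assumption 3** (Regular front) There is a nondecreasing function $a(\cdot)$ with $\log\log h\le a(h)\le\log h$ and $a(h^2)\le2a(h)$ for large real $h$, such that the following holds. With
$$\psi_h(O)=\frac1{a(h)}\log\big(h\,\mu\{x\in O:F(x)\le1/h\}\big),$$
every $y\in[0,1]^v$ satisfies
$$D(y):=\lim_{r\downarrow0}\limsup_{h\to\infty}\psi_h(O_r(y))^+=\lim_{r\downarrow0}\liminf_{h\to\infty}\psi_h(O_r(y))^+<\infty .$$

We abbreviate $a=a(h)$. By its definition, $D$ is upper semicontinuous, and hence bounded.

**Definition 2** (Active Point): A point $y\in Q$ is *active* if $\liminf_h\psi_h(O_r(y))\ge D(y)$ for every $r>0$.

Every point with $D(y)>0$ is active. All active points lie in $\mathcal F=\{y\in[0,1]^v:\Delta_*(y)\le0\}$, because $F$ is bounded away from zero near any other point.

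The next assumption is used only for the explicit results.

**Assumption 4** (Independent means) The law $\mu$ is a product. Its $j$th marginal has lower endpoint $e_j$, density $f_j$ and distribution function $F_j$. For some $\beta_j>2$ and all $0<s\le1$,
$$f_j(e_j+s)\le Cs^{\beta_j-1},\qquad F_j(e_j+s)\ge s^{\beta_j}/C .$$

**Remark 1** Assumption 2 makes the many dominated designs, rather than a few near ties, determine the cost. Assumption 3 says that roughly $e^{aD(y)}$ Pareto designs lie near an active point $y$. Assumption 4 implies both (Proposition 3). It covers rescaled Beta laws with first parameter above two and second parameter at least one. It excludes uniform laws, including the test populations of Zhao et al. (2022).

## 3 ASYMPTOTIC OPTIMAL BUDGET ALLOCATION STRATEGY

Assumptions 1–3 are in force in Sections 3.1, 3.2 and 4.

### 3.1 Budget Allocation Problem

For a mean vector $x$ and a target exponent $\rho\ge0$, consider
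$$\textit{Problem }\boldsymbol L:\qquad T_\rho(x)=\inf\Big\{|n|:\ n\ge0,\ \ \sum_jn_jd(x_j,y_j)\ge D(y)+\rho\ \ \forall y\in\mathcal F\Big\},$$
and let $t_\rho=E\,T_\rho(q_1)$. The design is to receive about $an_j$ replications of measure $j$. Each constraint requires that, except with probability about $e^{-\rho a}$, none of the Pareto designs near $y$ produces outputs resembling $x$.

We also need a perturbed version. Let $D^\xi(y)=\max_{\|y'-y\|\le\xi}D(y')$. Define $T^\xi_\rho(x)$ as the infimum of $|n|$ over $n\ge0$ satisfying
$$\sum_jn_jd(u_j,y_j)\ge D^\xi(y)+\rho+\xi\qquad\text{whenever }\|u-x\|<\xi,\ \Delta_*(y)\le\xi .$$

**Lemma 1** We have $t_0<\infty$ and $t_\rho\le t_0+C\rho$. If $D\not\equiv0$, then $t_0>0$. For $\mu$-almost every $x$, $\limsup_{\xi\downarrow0}T^\xi_\rho(x)\le T_\rho(x)$.

*Proof.* Since $\Delta_*\ge\Delta_A$, Assumption 2 gives $\mu\{\Delta_*\le\varepsilon\}\le C\varepsilon^\beta$ for all $\varepsilon>0$. Thus $\Delta_*>0$ almost everywhere and $E\Delta_*(q_1)^{-2}<\infty$. If $\Delta_*(x)>0$ and $y\in\mathcal F$, then
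$$\sum_jd(x_j,y_j)\ge2\Delta_*(x)^2 .$$
This proves the first two bounds. If $D(y)>0$, then $y\in Q$, so $d(x_j,y_j)$ is bounded over $x\in Q$ and $t_0>0$.

Finally, let $n$ be feasible for $\boldsymbol L$ and let $\eta>0$. Suppose $n+\eta\mathbf 1$ violates a perturbed constraint along a sequence $\xi\to0$. By compactness, lower semicontinuity of $d$ and upper semicontinuity of $D$, some $y\in\mathcal F$ has $\sum_j(n_j+\eta)d(x_j,y_j)\le D(y)+\rho$. The left side is at least $D(y)+\rho+2\eta\Delta_*(x)^2$, a contradiction. □

### 3.2 Lower Bounds for the Probability of False Selection

The next proposition applies to arbitrary procedures, including those that know $\mu$. Let $I$ be an independent, uniformly chosen design.

**Proposition 1** Let $\rho\ge0$. Suppose that, along a sequence of values of $h$,
$$N/(ha)\to t<\infty,\qquad\liminf PCS>0,\qquad PFS\le e^{-(\rho-o(1))a}.$$
Conditionally on correct selection, the laws of $(q_I,N_I/a)$ are tight. Every subsequential limit $(x,n)$ has $x\sim\mu$ and $E|n|\le t$, and almost surely
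$$\sum_jn_jd(x_j,y_j)\ge D(y)+\rho\qquad\text{for all active }y.\tag{1}$$

*Proof.* Tightness and $E|n|\le t$ follow from $\sum_i|N_i|\le N$. The empirical law of the means converges in probability to $\mu$, and PCS is bounded away from zero. Hence $x\sim\mu$.

The pairs violating (1) form a relatively open subset of $Q\times[0,\infty)^v$. It suffices to show that each such pair $(x^0,n^0)$ has a neighborhood of limiting probability zero. Choose an active $y$, numbers $\eta\in(0,1)$ and $r>0$, and $n'$ with $n'_j>n^0_j$ for all $j$, such that
$$\sum_jn_j'd(u_j,w_j)\le D(y)+\rho-3\eta\qquad\text{for }u\in O_{2r}(x^0),\ w\in O:=O_r(y).\tag{2}$$

Let $V_k$ be the $\mu$-mass of the points of $O$ that are dominated by no design other than $k$. We claim that
$$Pr\big(hV_k\ge e^{a(D(y)-\eta)}\big)\to1.\tag{3}$$
Put $h'=he^{\eta a/2}\in[h,h^2]$ and $G=\{w\in O:F(w)\le1/h'\}$. Since $y$ is active, for large $h$,
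$$h'\mu(G)\ge e^{a(h')(D(y)-\eta/8)}\ge e^{a(D(y)-\eta/4)}.$$
Each point of $G$ is dominated with probability at most $h/h'\to0$. By Markov's inequality, $V_k\ge\mu(G)/2$ with probability tending to one. This proves (3).

Generate all outputs in advance. Let $\sigma$ consist of the first $b_j=\lfloor an'_j\rfloor$ outputs of each measure $j$ of design $k$, and let $u$ be its vector of sample means. Let $\zeta$ consist of the means and outputs of all other designs and the procedure's randomization. Define $E_k$ as the event that all of the following hold:

- the procedure reads no output of design $k$ beyond $\sigma$;
- it returns the Pareto set of the other $h-1$ designs;
- $u\in O_{2r}(x^0)$ and $hV_k\ge e^{a(D(y)-\eta)}$.

This event depends only on $(\zeta,\sigma)$. Write $P_w(\sigma)$ for the likelihood of $\sigma$ when $q_k=w$, and $P(\sigma)$ for its marginal probability. The likelihood is maximized at $w=u$. So on $E_k$, inequality (2) gives, for every $w\in O$,
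$$P_w(\sigma)=P_u(\sigma)e^{-\sum_jb_jd(u_j,w_j)}\ge P(\sigma)e^{-a(D(y)+\rho-3\eta)}.$$
Integrate over the undominated $w\in O$, sum over $\sigma$, and average over $\zeta$. The result is
$$Pr(E_k,\ k\in S_p)\ge h^{-1}e^{a(2\eta-\rho)}Pr(E_k).$$
On $E_k\cap\{k\in S_p\}$ we have $S_p\setminus\hat S_p=\{k\}$. These events are therefore disjoint false selections. Summing over $k$ gives $Pr(E_I)\le PFS\cdot e^{a(\rho-2\eta)}\to0$.

Now suppose the selection is correct, $q_I\in O_r(x^0)$, and $N_{Ij}<an'_j$ for all $j$. Then $E_I$ holds unless $I\in S_p$, the event in (3) fails, or $\|u-q_I\|\ge r$. Each exception has probability tending to zero, the last because $b_j\to\infty$. The portmanteau theorem completes the proof. □

**Proposition 2** Suppose the counts $N_{ij}\ge1$ are fixed before sampling, possibly using the true means, and the Pareto set of the sample means is returned. If $N\le h\log h/(4\log(1/c))$, then $PCS\to0$.

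*Proof.* At least $h/2$ designs receive at most $\log h/(2\log(1/c))$ replications in total. With probability tending to one, at least $h/4$ of them are dominated. Given the means, each independently produces only zeros with probability at least $h^{-1/2}$, and is then selected. Hence $PCS\le o(1)+(1-h^{-1/2})^{h/4}$. □

### 3.3 Explicit Allocation for Independent Means

We call a design *$s$-close* in $A$ if its margin $\Delta_A$ is at most $s$. We will use the following observation:

(∗) If $A$ is not $s$-separated, then two $s$-close designs differ by at most $s$ on some measure.

If the first condition of separation fails, take the offending design and a Pareto design dominating it. If the second fails, take the offending pair.

**Proposition 3** Assumptions 1 and 4 imply Assumption 2, with $\pi_m$ decaying polynomially, and Assumption 3, with $a=\log\log h$. For $y$ in the support of $\mu$, let $J(y)=\{j:y_j=e_j\}$. If $J(y)\ne\emptyset$, then $y$ is active and $D(y)=|J(y)|-1$. At all other points $D=0$.

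*Proof.* The variables $U_j=F_j(q_{1j})$ are independent and uniform, and $F(q_1)=\prod_jU_j$. We use the identity behind the classical count of Pareto points (Barndorff-Nielsen and Sobel 1966):
$$Pr(U_1\cdots U_p\le u)=u\sum_{i<p}\frac{\log^i(1/u)}{i!},\qquad0<u\le1.\tag{4}$$
A small ball around a support point $y$ corresponds to a box in the $U_j$. Its sides have positive length, start at zero for $j\in J(y)$, and are bounded away from zero otherwise. By (4), its mass on $\{F\le1/h\}$ is of exact order $h^{-1}(\log h)^{|J(y)|-1}$ if $J(y)\neq\emptyset$, and is eventually zero otherwise. This proves the claims about $D$.

Let $\beta_0=\min_j\beta_j$. Choose $\gamma\in(1/\beta_0,1/2)$ and then $\beta\in(2,3]$ with $\gamma\beta<1$. If $x_j-e_j\ge2\varepsilon$ for all $j$, the power bounds give $F(x-\varepsilon\mathbf 1)\ge c_1F(x)$ for a constant $c_1>0$. So for $m^{-\gamma}\le\varepsilon\le1$, by (4),
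$$Pr(\Delta_A(q_1)\le\varepsilon)\le C\varepsilon^{\beta_0}+E(1-c_1F(q_1))^{m-1}\le C\varepsilon^{\beta_0}+\frac{C\log^v(m+1)}m\le C\varepsilon^\beta .$$

For separation, let $m$ be large, $s=m^{-\gamma}$ and $w=4\log m/(c_1m)$. The same comparison shows that every $s$-close design has $F\le w$, except with probability $O(ms^{\beta_0}+1/m)$.

Put $w'=Cm^{-1}\log^vm$, so that $\mu\{F\le w\}\le w'$. By (4), the $j$th marginal of $\mu$ restricted to $\{F\le w\}$ has density at $e_j+x$ at most
$$Cx^{\beta_j-1}\min(1,w'x^{-\beta_j})\le C(w')^{1-1/\beta_0}.$$
The expected number of pairs of designs in $\{F\le w\}$ that differ by at most $s$ on some measure is thus at most
$$Cm^2s(w')^{2-1/\beta_0}=m^{1/\beta_0-\gamma+o(1)}.$$
Now apply (∗). □

Under Assumption 4, define
$$\kappa_j(x)=d(x_j,e_j),\qquad H=E\sum_j\frac1{\kappa_j(q_1)},\qquad M=E\max_j\frac1{\kappa_j(q_1)} .$$
Both expectations are finite because $\beta_j>2$. The index $j^\circ(x)=\arg\min_j\kappa_j(x)$ is almost surely unique.

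**Lemma 2** Under Assumptions 1 and 4, for almost every $x$, Problem $\boldsymbol L$ is unchanged if only active points $y$ are kept. Its unique solution is
$$n_j=\frac{\rho}{\kappa_j(x)}\ \text{ for }j=j^\circ(x),\qquad n_j=\frac{\max(1,\rho)}{\kappa_j(x)}\ \text{ for }j\ne j^\circ(x).\tag{5}$$
Consequently $t_\rho=(H-M)\max(1,\rho)+M\rho$.

*Proof.* Put $w_j=n_j\kappa_j$. For nonempty $J\subseteq\mathcal V$, the point equal to $e_j$ on $J$ and to $x_j$ elsewhere is active. Its constraint is
$$\sum_{j\in J}w_j\ge|J|-1+\rho.\tag{6}$$
For any $y\in\mathcal F$, the set $J=\{j:y_j\le e_j\}$ is nonempty, $D(y)\le|J|-1$, and $d(x_j,y_j)\ge\kappa_j$ on $J$. So (6) implies all the constraints.

If $\rho\ge1$, the singletons require $w_j\ge\rho$, and $w=\rho\mathbf 1$ is feasible. If $\rho<1$, the system (6) is equivalent to $\sum_j(1-w_j)^+\le1-\rho$. Then
$$\sum_j\frac{w_j}{\kappa_j}\ge\sum_j\frac1{\kappa_j}-(1-\rho)\max_j\frac1{\kappa_j},$$
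with equality only at (5). □

**Remark 2** Few Pareto designs are nearly best on just one measure, and each further such measure multiplies their number by about $\log h$. A procedure must gather $\log\log h$ units of evidence for each such factor. This leaves one measure exempt, and it is best to exempt the most expensive one.

## 4 SEQUENTIAL SELECTION PROCEDURE

The procedure, MOCBA-L, takes only $h$, $v$ and $N$ as inputs. It has three stages.

- **Stage One** uses a pilot set of designs to learn how many Pareto designs lie in each region.
- **Stage Two** spends almost all of the budget according to an empirical form of Problem $\boldsymbol L$.
- **Stage Three** classifies the few designs that remain.

Set
$$\ell=\log\log h,\quad K=\lceil\ell^{1/4}\rceil+2,\quad\omega=1/K,\quad r_*=\lceil\sqrt{\log h}\,\rceil,\quad\varepsilon_*=2^{-r_*},\quad L=(N/h)\log K .$$
Let $A_0$ and $A_1$ be the first $\lceil\sqrt h\,\rceil$ and the first $\lceil h/K\rceil$ designs. Divide $[0,1]^v$ into $K^v$ closed boxes of side $\omega$. To *sample design $k$ at level $n$* means to take $\lceil n\rceil$ fresh replications of each measure and form their mean vector $\bar X_k$. There are three routines.

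- **Estimate**$(k)$. Sample at level $4^{r_*}\log h$ and call the result $\hat q_k$. Once $A_0$ has been estimated, let $\hat\Delta(x)=\max_{l\in A_0}\min_j(x_j-\hat q_{lj})$.
- **Sieve**$(k)$. For $r=1,\dots,r_*$, sample at level $4^r(L+2r)$. Discard $k$ and stop as soon as $\hat\Delta(\bar X_k)>2^{1-r}$.
- **Resolve**$(A)$. For $r=1,2,\dots$, sample all remaining designs at level $4^r(\log h+r)$. Delete each $k$ for which some design $l$ sampled in this round has $\min_j(\bar X_{kj}-\bar X_{lj})>2^{1-r}$. Return the remaining set once all distinct $i,l$ in it have $\max_j(\bar X_{lj}-\bar X_{ij})>2^{1-r}$.

**Algorithm 1** MOCBA-L procedure

*Stage One.*

1. Estimate the designs in $A_0$ and sieve those in $A_1\setminus A_0$. Apply Resolve to $A_0$ together with the survivors, and call the result $R$. Estimate the designs in $R\setminus A_0$.
2. Call a box $B$ *live* if it contains a point with $\hat\Delta\le\varepsilon_*$. Put
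$$W(B)=2K\big(\ell^2+\#\{i\in R:\hat q_i\text{ is within }\varepsilon_*\text{ of }B\}\big).$$

*Stage Two.*

3. Sample each $k\notin A_1$ at level $K^3$, obtaining $\tilde q_k$. Call $k$ *eligible* if $\hat\Delta(\tilde q_k)\ge8\omega$. Let
$$d_{kj}(B)=\min\{d(u,y_j):|u-\tilde q_{kj}|\le\omega,\ y\in B\}.$$
4. If any design is eligible, solve the linear program
$$\begin{array}{ll}\max&z\\ s.t.&\sum_jn_{kj}d_{kj}(B)\ge z+\log W(B)\quad\text{for eligible }k\text{ and live }B,\\ &\sum_{k,j}n_{kj}\le(1-1/\log K)N,\qquad n_{kj}\ge0 .\end{array}$$
5. For each eligible $k$, take a confirmation sample of $\lceil n_{kj}\rceil+K^3$ fresh replications of each measure $j$. Discard $k$ if the resulting mean vector is within $\omega$ of $\tilde q_k$.

*Stage Three.*

6. Sieve the remaining designs outside $A_1$. Apply Resolve to $R$ together with the survivors, and output the result.

If the budget runs out, stop and output any set.

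**Remark 3** Resolve is standard elimination, as in Auer et al. (2016). Estimating an answer and then designing samples to confirm it follows Chernoff (1959) and Karnin (2016). The term $\log W(B)$ is what adapts the allocation to the local number of Pareto designs.

Call a probability *negligible* if it is $o((\log h)^{-p})$ for every $p$. Write $\Delta_0=\Delta_{A_0}$.

**Lemma 3** The Pareto sets of $A_1$ and $S$ have expected size at most $e^{Ca}$. For each fixed $\xi\in(0,1)$, the following hold except with negligible probability.

(a) $\Delta_0\ge\Delta_*-\xi/2$ everywhere, and $\mu\{\Delta_0\le\varepsilon\}\le C\varepsilon^\beta$ for all $\varepsilon\ge\varepsilon_*$, with $C$ independent of $\xi$.

(b) For every $y$, at most $\exp(a(D^\xi(y)+\xi/2))$ Pareto designs of $A_1$ lie within $\xi/2$ of $y$.

*Proof.* (a) Cover the support by finitely many balls of radius $\xi/4$ centered in it. Except with negligible probability, each contains a design of $A_0$. This gives the first claim.

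For the second, take $\lfloor h^{1/4}\rfloor$ disjoint groups of $\lfloor h^{1/4}\rfloor$ designs in $A_0$. Fix $\varepsilon=2^{-r}$ with $0\le r\le r_*$. For large $h$, Assumption 2 and Markov's inequality show that each group $A$ independently satisfies $\mu\{\Delta_A\le\varepsilon\}\le2C\varepsilon^\beta$ with probability at least $1/2$. One such group suffices, since $\Delta_0\ge\Delta_A$. Take a union bound over $r$, and extend to all $\varepsilon\ge\varepsilon_*$ by monotonicity.

(b) By Assumption 3 and monotonicity of $a(\cdot)$, each $y'$ is the center of a ball $O$ of radius at most $\xi/2$ such that, for some constant $C'$,
$$\mu\{x\in O:F(x)\le u\}\le C'uZ\quad\text{for }u\ge1/h,\qquad Z:=e^{a(D(y')+\xi/8)}.$$
Hence, for $1\le m\le h$,
$$\int_O(1-F)^m\,d\mu\le\sum_{i\ge1}e^{1-i}\mu\{x\in O:F(x)\le i/m\}\le 3C'Z/m .$$

Let $Y$ count the Pareto designs in $O$ among $m\in\{|A_1|,h\}$ designs. We bound its moments, in the spirit of Devroye (1983). Split the designs into $p$ groups, each containing one of $p$ specified designs. If all $p$ are Pareto, each is Pareto in its own group. By independence, the $p$th factorial moment of $Y$ is at most
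$$\Big(m\int_O(1-F)^{\lfloor m/p\rfloor-1}d\mu\Big)^p=O(Z^p).$$
So $Pr(Y>Ze^{a\xi/8})=O(e^{-pa\xi/8})$ for every $p$, which is negligible.

Take a finite cover by these balls. Those containing a point within $\xi/2$ of $y$ have centers within $\xi$ of $y$. This proves (b). The case $p=1$ gives the bound on expected sizes. □

**Proposition 4** If $\rho>0$ and $N/(ha)\to t\in(t_\rho,\infty)$, then MOCBA-L satisfies
$$PFS\le K^ve^{-\rho a}+\pi_{|A_1|}+\pi_h+\text{a negligible term}.$$

*Proof.* We analyze the algorithm without its budget cap, and show in Step 4 that the cap is not reached. Give each routine call and each sample in Stage Two its own stream of outputs. The number $\xi$ is fixed in Step 3, and $h$ is large enough that $\varepsilon_*\le\omega\le\xi/6$.

We will use the following inequality twice. If $Pr(Z\le\varepsilon)\le C\varepsilon^\beta$ for all $\varepsilon\ge s$, then every event $\mathcal E$ satisfies
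$$E[\max(Z,s)^{-2}\mathbf 1_{\mathcal E}]\le\int_0^\infty\min\{Pr(\mathcal E),Cu^{-\beta/2}\}\,du\le C\,Pr(\mathcal E)^{1-2/\beta}.\tag{7}$$

*Step 1: the routines are correct.* By Hoeffding's inequality, except with probability $O(1/h)$, all errors in Estimate are at most $\varepsilon_*$ and all errors in round $r$ of Resolve are at most $2^{-r}$. In particular, $|\hat\Delta-\Delta_0|\le\varepsilon_*$. We exclude the failure of these events and of Lemma 3. At a cost of $\pi_{|A_1|}+\pi_h$, we also exclude the failure of separation for $A_1$ and $S$.

A Pareto design $k$ of $A_1$ or of $S$ has $\Delta_0(q_k)\le0$, so $\hat\Delta(q_k)\le\varepsilon_*$. Sieve discards it in round $r$ only if the sampling error exceeds $2^{-r}$, which has probability at most $2ve^{-2L-4r}$. The probability that any such design is discarded by Sieve is therefore at most $Ce^{Ca-2L}$. This is negligible because $L/a\to\infty$.

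Let $A\in\{A_1,S\}$ and $s=|A|^{-\gamma}$. Suppose the input $A'\subseteq A$ of Resolve contains the Pareto set of $A$. Resolve deletes only dominated designs. It deletes $k$ no later than the first round with $4\cdot2^{-r}<\Delta_A(q_k)$, since the margin is attained by a Pareto design. By separation, it stops no later than the first round with $4\cdot2^{-r}\le s$. When it stops, no remaining design dominates another. Thus it returns the Pareto set of $A$, at cost at most
$$C\log h\sum_{k\in A'}\max(\Delta_A(q_k),s)^{-2}.\tag{8}$$
In particular, $R$ is the Pareto set of $A_1$.

*Step 2: errors in Stage Two.* Given the unordered set of means, $A_1$ is a uniformly random subset containing a fraction at least $1/K$ of the designs. Suppose a box $B$ contains $P_B\ge2K\ell^2$ members of $S_p$. By the Chernoff bound for sampling without replacement (Hoeffding 1963), at least $P_B/(2K)$ of them lie in $A_1$, except with probability $e^{-\ell^2/4}$. These designs belong to $R$ and are counted in $W(B)$. Hence $P_B\le W(B)$ for all boxes, except with negligible probability.

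Every box containing a Pareto design is live. Condition on all means and on everything before the confirmation samples. By the Chernoff bound, an eligible design with $q_k\in B$ is discarded with probability at most $\exp(-\sum_jn_{kj}d_{kj}(B))$. For live $B$, this is at most $e^{-z}/W(B)$. So, on the events above, the conditional probability of discarding any Pareto design is at most $K^ve^{-z}$.

*Step 3: $z\ge\rho a$ except with negligible probability.* Condition only on the means and outputs of $A_1$, and suppose that the good events concerning them hold. The other designs remain i.i.d. Lemma 3(b) gives
$$\log W(B)\le a(D^\xi(y)+\xi)\qquad\text{for all }y\in B.\tag{9}$$
Let $Y_k$ be the least $\sum_jn_{kj}$ that satisfies the constraints of design $k$ with $z=\rho a$. Set $Y_k=0$ if $k$ is ineligible.

If $k$ is eligible, $\|u-\tilde q_k\|\le\omega$ and $y$ lies in a live box, then
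$$\|u-y\|\ge\hat\Delta(\tilde q_k)-3\omega\ge\hat\Delta(\tilde q_k)/2 .$$
Equal allocation across measures and Pinsker's inequality give
$$Y_k\le Ca\,\hat\Delta(\tilde q_k)^{-2}\le CaK^2 .$$

Except with probability $2ve^{-K/2}$, we have $\|\tilde q_k-q_k\|\le\omega/2$. In that case $\hat\Delta(\tilde q_k)\ge\Delta_0(q_k)-2\omega$. Also, every $y$ in a live box has $\Delta_*(y)\le3\omega+\xi/2\le\xi$. With (9), these facts give
$$Y_k/a\le\min\big\{C\max(\Delta_0(q_k),\varepsilon_*)^{-2},\ T^\xi_\rho(q_k)\big\}.$$
For any $\eta>0$, Lemma 3(a) and (7) now bound the conditional expectation:
$$EY_k/a\le t_\rho+\eta+C\mu\{T^\xi_\rho>T_\rho+\eta\}^{1-2/\beta}+CK^2e^{-K/2}.$$
Here $C$ does not depend on $\xi$. Choose $\eta$ with $t_\rho+3\eta<t$. By Lemma 1, choose $\xi$ to make the third term smaller than $\eta$.

The $Y_k$ are conditionally independent and bounded by $h^{o(1)}$. By Chebyshev's inequality, $\sum_kY_k\le(1-1/\log K)N$ except with probability $h^{-1+o(1)}$. Then $z=\rho a$ is feasible.

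*Step 4: the remaining costs fit in $N/\log K$.* The level-$K^3$ samples, the extra confirmation replications and rounding cost $O(hK^3)$. This is $o(N/\log K)$, since $N\ge hK^4/C$.

Estimate costs $(|A_0|+|R|)h^{o(1)}$. The Pareto set of $A_1$ has expected size at most $h^{1-\gamma\beta+o(1)}$. So this cost exceeds $h$ with negligible probability.

For Sieve, condition on means and estimates of $A_0$ that satisfy the good events. A design survives round $r$ only if $\Delta_0(q_k)\le4\cdot2^{-r}$ or its sampling error exceeds $2^{-r}$. This has probability at most $C2^{-\beta r}$. Round $r$ costs at most $CLr4^r$. Thus a design in $A_1\setminus A_0$ has expected cost at most $CL$.

A design outside $A_1$ reaches Sieve only if one of three events occurs:

- $\Delta_0(q_k)\le10\omega$;
- $\|\tilde q_k-q_k\|>\omega/2$;
- a running mean of its confirmation outputs errs by more than $\omega/2$ at some sample size of at least $K^3$.

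Their union depends only on that design and has probability at most $CK^{-\beta}+CK^2e^{-K/2}\le CK^{-\beta}$. Charge the design for Sieve whenever this union occurs. Its expected charge is at most
$$CL\sum_rr4^r\min(K^{-\beta},2^{-\beta r})\le CLK^{2-\beta}\log K .$$
The expected total over all designs is therefore at most
$$CN\log K\,\big(K^{-1}+K^{2-\beta}\log K\big)=o(N/\log K).$$
The charges are conditionally independent and bounded by $h^{o(1)}$. Their sum exceeds its mean by more than $h$ with negligible probability.

Finally, each input $A'$ of Resolve consists of $A_0$ or $R$ together with survivors of all $r_*$ rounds of Sieve. Its expected size on the good events is at most $C|A|\varepsilon_*^\beta$. Apply (7) and Assumption 2 to a uniformly chosen member of $A$. The expectation of (8) on the good events is then at most $Ch\,\varepsilon_*^{\beta-2}\log h$. By Markov's inequality, this cost exceeds $h$ with negligible probability.

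Outside the events listed, the budget suffices and no member of $S_p$ is discarded. The final call of Resolve therefore returns $S_p$. □

## 5 OPTIMAL BUDGET AND RATE FUNCTION

**Theorem 1** Let Assumptions 1–3 hold, and let $N/(ha(h))\to t\in(0,\infty)$.

(i) If $t<t_0$, then $PCS\to0$ for every sequence of procedures, even if they know $\mu$.

(ii) If $t>t_0$, then $PCS\to1$ for MOCBA-L.

*Proof.* (i) Otherwise, apply Proposition 1 with $\rho=0$ along a subsequence. Points with $D(y)>0$ are active, and the other constraints of $\boldsymbol L$ hold trivially. So $|n|\ge T_0(x)$ almost surely, which gives $t\ge t_0$.

(ii) By Lemma 1, $t>t_\rho$ for some $\rho>0$. Apply Proposition 4, noting that $K^v=e^{o(a)}$. □

**Theorem 2** Let Assumptions 1 and 4 hold, and let $N/(h\log\log h)\to t\in(0,\infty)$.

(i) If $t<H-M$, every sequence of procedures has $PCS\to0$.

(ii) If $t>H-M$, every sequence of procedures satisfies
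$$\limsup_{h\to\infty}\frac{-\log PFS}{\log\log h}\le\rho(t)=\min\Big\{\frac{t-H+M}M,\ \frac tH\Big\}.$$
For MOCBA-L, the limit exists and equals $\rho(t)$.

(iii) If $t>H-M$ and a sequence of procedures attains this limit, then, for a uniformly chosen design $I$,
$$N_I/\log\log h-n^*(q_I)\to0\quad\text{in probability},$$
where $n^*$ is the allocation (5) with $\rho=\rho(t)$.

*Proof.* By Proposition 3 and Lemma 2, Assumptions 2 and 3 hold and $t_0=H-M$. Moreover, $\rho(t)$ is the inverse of the strictly increasing function $\rho\mapsto t_\rho$. Part (i) follows from Theorem 1.

Suppose the upper bound in (ii) fails. Then Proposition 1 applies along a subsequence with some $\rho>\rho(t)$. Since active points determine Problem $\boldsymbol L$, we get $t\ge E|n|\ge t_\rho>t$, a contradiction. For MOCBA-L, apply Proposition 4 with each $\rho\in(0,\rho(t))$. The terms $\pi_{|A_1|}$ and $\pi_h$ are negligible by Proposition 3.

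For (iii), we have $PCS\to1$, so the conditioning in Proposition 1 does not affect limits. Every limit $(x,n)$ is feasible for $\boldsymbol L$ with $\rho=\rho(t)$, and $E|n|\le t=E\,T_\rho(x)$. Hence $n$ is optimal almost surely, and $n=n^*(x)$ by uniqueness. The map $n^*$ is continuous almost everywhere, which gives convergence in probability. □

Under Assumption 4, Proposition 2 shows that MOCBA-L saves a factor of order at least $\log h/\log\log h$ over every static allocation that selects by sample means. This includes equal allocation and the benchmark MOCBA-B* of Zhao et al. (2022), with each pair sampled at least once.

Theorem 1 also covers dependent means, as the next example shows.

**Example 1** (Curved front) Let $\Omega\subset Q$ be a Euclidean ball, and let $g(x)$ be the Euclidean distance to its boundary. Suppose the density of $\mu$ vanishes outside $\Omega$ and lies between two positive multiples of $g^{\beta_0-1}$ inside it, where $\beta_0>4v$. Let $\Gamma$ be the set of boundary points that are coordinatewise at most the center, and put $\lambda=\beta_0+v-1$. Then the threshold budget is
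$$\frac{v-1}{\lambda}\,h\log h\cdot E\Big[\Big(\max_{\alpha\ge0,\,|\alpha|=1}\ \min_{y\in\Gamma}\sum_j\alpha_jd(q_{1j},y_j)\Big)^{-1}\Big].$$

*Proof.* For $x\in\Omega$, the cube $x-\frac{g(x)}{\sqrt v}[\frac12,\frac34]^v$ has mass at least $g(x)^\lambda/C$. Therefore
$$F(x-\varepsilon\mathbf 1)\ge g(x)^\lambda/C\qquad\text{whenever }g(x)\ge2\sqrt v\,\varepsilon\ge0.\tag{10}$$
Place the center at the origin. If $x_j\le-b<0$ for all $j$, and $w\in\Omega$ satisfies $w\le x$, then
$$\|w\|_2^2\ge\|x\|_2^2+2b\sum_j(x_j-w_j).$$
So $g(w)\le g(x)$ and $\|x-w\|\le Cg(x)$, which gives $F(x)\le Cg(x)^\lambda$, with $C$ depending on $b$.

Boundary points with all coordinates negative are dense in $\Gamma$, and $\Delta_*>0$ on $\Omega\setminus\Gamma$. The layer $\{g\le u\}$ has mass of order $u^{\beta_0}$ near each boundary point. Hence Assumption 3 holds with $a=\log h$ and $D=\frac{v-1}\lambda\mathbf 1_\Gamma$.

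Put $u_m=(C\log(m+1)/m)^{1/\lambda}$ with $C$ large. By (10),
$$Pr(\Delta_A(q_1)\le\varepsilon)\le C(\varepsilon+u_m)^{\beta_0}.$$
This gives the tail bound of Assumption 2 with $\gamma=2v/\lambda$ and any $\beta\in(2,3]$ below $\beta_0/(2v)$.

Also by (10), all $m^{-\gamma}$-close designs lie in the layer $\{g\le u_m\}$ with probability tending to one. This layer has mass $O(u_m^{\beta_0})$ and marginal densities $O(u_m^{\beta_0-1})$. By (∗),
$$\pi_m\le o(1)+Cm^{2-\gamma}u_m^{2\beta_0-1}=o(1)+m^{-1/\lambda+o(1)}.$$
Theorem 1 now applies. □

## 6 CONCLUSION

For many random Bernoulli designs with a thin, regular front and means bounded away from 0 and 1, Problem $\boldsymbol L$ determines the budget needed to select the Pareto set. (i) Its threshold binds all sequential procedures and is attained without knowledge of the population. (ii) For independent means with power-law tails of exponent above two, it also gives the exact optimal PFS rate and the necessary allocation at budgets of order $h\log\log h$. In both results, the evidence needed against a region grows with the logarithm of the number of Pareto designs in it.

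The results are asymptotic. The parameters of MOCBA-L were chosen for the proof and its error terms vanish slowly, so we claim nothing about moderate $h$. Thick fronts, means approaching 0 or 1, and a growing number of measures are not covered. Neither is the convergence rate of MOCBA-B itself.
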